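# Decentralized Channel Allocation with Privately Sensed Contexts: A Sensing Threshold for Contextual Multi-player Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ links that share $L$ channels whose qualities depend on a changing radio context. Contextual multi-player bandit algorithms rely on all links seeing the same context. In practice each link measures it with its own detector, and links with slightly different readings may follow different allocations and collide. For identically distributed detectors with error $\sigma$, and $L$ polynomial in $M$, we prove that the worst-case loss per link vanishes if and only if $\sigma\ln M\to0$. In large networks with $\sigma\ln M$ equal to a small constant $s$, the optimal loss is of order $\sqrt s$, up to a factor $\sqrt{\ln(1/s)}$. If $\sigma\ln M\to\infty$ and $\sigma\sqrt{\ln M}\to0$, the optimal loss tends to $1-1/\mathrm e$. In that regime every link knows every mean reward up to a vanishing error, yet no policy can guarantee more than the efficiency of slotted ALOHA. We also give an epoch-based algorithm that attains our upper bound from bandit feedback when the sensing errors are bounded.

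## I. Introduction

When ad-hoc Internet-of-Things (IoT) links reuse licensed spectrum, the best assignment of links to channels changes with the activity of the primary users. Wang, Leshem, Niyato and Han [1] modeled this as a contextual Multi-Player Multi-Armed Bandit (MP-MAB) game. They analyzed two cases: the context is revealed exactly to every link, or it is revealed to none. Their network model points to a third case, in which each link obtains the context from its own energy detector.

The third case raises a new difficulty. The optimal assignment is a discontinuous function of the rewards, so two almost equal readings can lead to entirely different assignments. Experience does not remove the resulting collisions, because the context and the sensing noise are fresh in every slot.

In this paper, we determine how accurate the detectors must be as the network grows. The direct approach of making the links agree on a whole assignment works when the error is well below $1/(M\ln L)$ (Remark 2). We show that the true threshold is $1/\ln M$. In the usual Gaussian model of a detector that averages $N_s$ samples, the error is proportional to $N_s^{-1/2}$. A vanishing worst-case loss is then possible exactly when $N_s/\ln^2M\to\infty$.

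Our policy computes a smoothed fractional assignment and rounds its small and large entries separately. The small entries react strongly to noise, but can be rounded with only logarithmic amplification of changes. Rounding the large entries amplifies changes much more, but these entries can be made almost insensitive to noise.

Section II reviews related work, and Section III formulates the problem. Section IV presents the policy. Section V states the main theorem and analyzes the policy, and Section VI proves the converse bounds. Section VII treats unknown rewards, and Section VIII concludes.

## II. Related Work

### A. MP-MAB and Coordination under Private Information

Heterogeneous MP-MAB can be solved with polylogarithmic regret by payoff-based dynamics [2], which [1] extends to a commonly observed context. It can also be solved by signaling through collisions [3], [4]. Both methods let the links agree on fixed parameters over many slots. They do not provide agreement on a context that lasts for one slot.

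The closest bandit result is that of Bubeck, Budzinski and Sellke [5], who use a shared random partition to coordinate players holding different estimates. It concerns homogeneous rewards without contexts, and its bounds grow polynomially with the numbers of players and arms. Our one-slot problem is a team decision problem [6] with the signal structure of a global game [7].

### B. Stable Algorithms for Selection and Matching

Epasto et al. [8] showed that a $\delta$-approximate soft-max over $d$ options has optimal $(\ell_\infty,\ell_1)$-Lipschitz constant $\Theta(\delta^{-1}\ln d)$. Our logarithm has the same origin. A large Lipschitz constant at one point does not imply lost throughput, however, so our converse needs an average-case argument.

For weighted matching, the Lipschitz algorithms of [9], [10] guarantee at most half of the optimum. Yoshida and Zhang [11] obtain a $(1-\varepsilon)$-approximate unweighted matching with sensitivity $\Delta^{O(1/\varepsilon)}$ to an edge deletion, where $\Delta$ is the maximum degree. For dense graphs they first sample from an entropy-regularized fractional matching (see also [12]). We follow this regularize-then-round plan. Rounding all entries in that way would multiply the instability by the sensitivity of the rounding and lose the square-root rate.

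We also use the following known ideas:

- deferred acceptance with prices [13] and the analysis of rejection chains [14];
- continuous-time random greedy matching [15], with rates divided by availability probabilities as in online rounding [16];
- martingale control of which vertices a matching covers, used for stochastic matching in [17].

The logarithmic displacement in our greedy phase parallels that of history-independent allocation [18].

### C. Contribution

- We identify $1/\ln M$ as the threshold for the sensing error, and determine the exponent $1/2$ of the loss at this scale.
- We determine the exact limiting loss $1-1/\mathrm e$ above the threshold. The converse holds even when the links know the model and share unlimited randomness.
- We construct a near-optimal assignment rule that tolerates a simultaneous perturbation of all weights by $o(1/\ln L)$, and turn it into a decentralized learning algorithm.

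## III. Problem Formulation

### A. Network Model

There are $M\ge2$ links and $L\ge M$ channels. We call links and channels *vertices*, and write $e=\{m,l\}$ for a link–channel *pair*.

In each slot, a context $x$ is drawn independently from a fixed distribution. It determines a matrix $\mu(x)\in[0,1]^{M\times L}$ of mean rewards. Link $m$ observes only a reading $y_m$. Given $x$, the readings $y_1,\dots,y_M$ are independent and identically distributed.

Each link then selects a channel or stays idle. If link $m$ is alone on channel $l$, it receives a reward in $[0,1]$ whose mean, given the context and the readings, is $\mu_{m,l}(x)$. Otherwise it receives zero. The links know their indices and share a random seed $\omega$, which is independent of the environment.

**Definition 1 (Sensing Accuracy).** An instance is *$\sigma$-accurate* if there is a map $g$ from readings to $[0,1]^{M\times L}$ such that, for every $x$ and $e$, the error $Z_e=g_e(y)-\mu_e(x)$ satisfies
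$$E\big[\exp(h|Z_e|)\,\big|\,x\big]\le2\exp(h^2\sigma^2/2)\quad\text{for all }h\ge0.\tag{1}$$

This covers Gaussian errors of variance $\sigma^2$ and errors bounded by $\sigma$. The errors of different entries may be biased and arbitrarily dependent.

### B. The Price of Private Sensing

We identify a matching with its incidence matrix. Let $V^*(W)$ be the maximum weight of a matching under $W$. A *policy* chooses the action of link $m$ as a function of $(m,y_m,\omega)$. Let $v_m$ be the reward that link $m$ receives.

**Definition 2 (Price of Private Sensing).**
$$\Phi(M,L,\sigma)=\sup_{\sigma\text{-accurate instances}}\ \inf_{\text{policies}}\ \frac1M\,E\Big[V^*(\mu(x))-\sum_mv_m\Big].$$

The policy may depend on the whole instance, so $\Phi$ measures a loss that learning cannot remove.

Throughout, $C$ denotes an absolute constant that may change between occurrences. For a matrix $P$ and a vertex $v$, we write $P(v)=\sum_{e\ni v}P_e$.

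## IV. Three-Phase Allocation Algorithm

We define a randomized rule $A$ that maps $W\in[0,1]^{M\times L}$ to a matching. All of its randomness comes from $\omega$. **Link $m$ computes $A(g(y_m))$ locally and uses the channel assigned to it there**, staying idle if it is unmatched.

Fix $\varepsilon\le1/2$ with $1/\varepsilon$ an integer, and set
$$\eta=\frac{\varepsilon}{\ln L},\qquad N=\varepsilon^{-5},\qquad\alpha=\varepsilon^{14},\qquad\kappa=\alpha^2,\qquad\theta=\varepsilon^{78}.$$

The second phase simulates the following auction.

**Definition 3 (Auction with Quitting).** A *market* is a bipartite graph of bidders and objects with edge weights $w_{bo}\in[0,2]$. The list of bidder $b$ contains all bids $(o,p)$ with $o$ adjacent to $b$, $p\in\{\alpha,2\alpha,\dots\}$ and $p\le w_{bo}$. It is sorted by decreasing $w_{bo}-p$.

Each bidder has an independent seed consisting of a uniform priority in $[0,1]$, a uniformly random order of the objects for breaking ties in its list, and a sequence of independent coins. Each coin shows "quit" with probability $\kappa$.

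As long as some bidder holds no object, has not quit and has unused bids, that bidder reads its next coin. It then either quits permanently or places its next bid. Each object keeps only the best bid it has received, comparing first by price and then by priority.

**Algorithm 1: the rule $A(W)$.**

*Smoothing phase.* Let $\mathcal P$ be the set of nonnegative matrices with row sums $1$ and column sums at most $1$. Let $P$ maximize over $\mathcal P$
$$\langle W,P\rangle-\eta\sum_eP_e\ln P_e-\frac\varepsilon2\Big(\sum_eP_e^2+\sum_{l=1}^LP(l)^2\Big).\tag{2}$$
Split $(1-\varepsilon)P=B+Q$, where
$$B_e=(1-\varepsilon)(P_e-\theta)_+,\qquad Q_e=(1-\varepsilon)\min(P_e,\theta).$$

*Auction phase.*

1. With independent $\xi_e,\zeta_e$ uniform on $[0,1)$, set $k_e=\lfloor NB_e+\xi_e\rfloor$ and $w_e=\varepsilon\lfloor W_e/\varepsilon+\zeta_e\rfloor$.
2. For each vertex $v$ with $k(v)>0$, create copies $(v,1),\dots,(v,N)$ and $(N-k(v))_+$ numbered *dummies*. Join each dummy of $v$ to every copy of $v$ with weight $2$.
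3. For each $e=\{m,l\}$ with $k_e>0$ and each $i\le N$, join $(m,i)$ to $(l,i)$ by a *real* edge of weight $w_e$.
4. Run the auction, with the copies of links and the dummies of channels as bidders. Each vertex thus owns at most $N$ potential bidders. Their seeds, including orders on all potential objects, are drawn in advance.
5. Let $A_1$ be the set of pairs whose real edge with $i=1$ is selected. Declare $v$ *free* if $k(v)=0$ or $(v,1)$ is matched to a dummy.

*Greedy phase.* For $t\in[0,1]$, put
$$f_v(t)=1-B(v)-tQ(v),\qquad\lambda_{uv}(t)=\frac{Q_{uv}}{f_u(t)f_v(t)}.$$
Give each pair an independent unit-rate Poisson process on $[0,1]^2$. Pair $e$ *rings* at time $t$ if its process has a point $(t,h)$ with $h\le\lambda_e(t)$. Process the rings in time order. If both endpoints are free, accept the pair, and its endpoints cease to be free. Output $A_1$ together with the accepted pairs.

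Since $B(v)+Q(v)\le1-\varepsilon$, we have $f_v(t)\ge\varepsilon+(1-t)Q(v)$. Hence
$$\lambda_{uv}\le\varepsilon^{76},\qquad\sum_v\lambda_{uv}\le\varepsilon^{-2},\qquad\sum_v\lambda_{uv}f_v=\frac{Q(u)}{f_u}\le\frac1{1-t+\varepsilon}.\tag{3}$$

## V. Analysis of the Loss for Algorithm 1

We state the main result first and then analyze the phases in turn. Write
$$s=\sigma\ln L,\qquad\Psi(\sigma,L)=\sqrt{s\ln(2+1/s)}+\sigma^{1/160}.$$

**Theorem 1 (Main Theorem on the Sensing Threshold).** Let $2\le M\le L$ and $\sigma>0$.

(a) $\Phi(M,L,\sigma)\le C\,\Psi(\sigma,L)$. This bound is attained at every context by a policy that uses only $g$ and $\sigma$.

(b) $\Phi(M,L,\sigma)\ge\frac1{2064}\min\{1,\sqrt{\sigma\ln M}\}$.

(c) If $\sigma\ln M\to\infty$ and $\sigma\sqrt{\ln L}\to0$, then $\Phi(M,L,\sigma)\to1-1/\mathrm e$.

In particular, when $\ln L=O(\ln M)$, we have $\Phi\to0$ if and only if $\sigma\ln M\to0$. Moreover, for each fixed $s\le1/2$ and all sufficiently large $M$,
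$$\frac{\sqrt s}{2064}\le\Phi\Big(M,M,\frac s{\ln M}\Big)\le C\sqrt{s\ln(1/s)}.$$

*Proof Sketch.* The rule $A$ loses $O(\varepsilon)$ per link. Noise changes $Q$ by $O(s/\varepsilon)$ per link, and the greedy phase amplifies this by $O(\ln(1/\varepsilon))$. Because of the quadratic term in (2), the change in $B$ vanishes with $\sigma$ even when $s$ does not. Balancing these terms gives (a). The full proof of (a) occupies Sections V-A to V-D. Parts (b) and (c) are proved in Section VI.

We compare two runs of $A$ with the same seed, on inputs $W$ and $W'=W+Z$. Primes refer to the second run.

### A. Stability of the Smoothing Phase

Put $\rho^2=\sum_e(P_e-P'_e)^2+\sum_l(P(l)-P'(l))^2$.

**Lemma 1.** We have $\langle W,P\rangle\ge V^*(W)-2\varepsilon M$. If $W$ is fixed, $Z$ satisfies (1), and $s\le\varepsilon/4$, then
$$E\|P-P'\|_1\le CMs/\varepsilon,\qquad E\rho\le C\sqrt{M\sigma}/\varepsilon.$$

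*Proof.* On $\mathcal P$, the entropy term of (2) lies in $[0,\varepsilon M]$, and so does the quadratic penalty. Since $\mathcal P$ contains an optimal matching, the first claim follows.

The maximizers have positive entries, because $\mathcal P$ contains a positive matrix and the entropy has infinite slope at zero. Let $J=\sum_e(P'_e-P_e)\ln(P'_e/P_e)$. Adding the two first-order optimality conditions gives
$$\eta J+\varepsilon\rho^2\le\langle Z,P'-P\rangle.$$
With $r_e=\ln(P'_e/P_e)$, it follows that
$$\frac\eta2J+\varepsilon\rho^2\le\sum_eP_e(\mathrm e^{r_e}-1)\Big(Z_e-\frac{\eta r_e}2\Big)\le\sum_eP_e|Z_e|\big(\mathrm e^{2|Z_e|/\eta}-1\big).$$
The last step holds because a summand is positive only when $r_e$ lies between $0$ and $2Z_e/\eta$.

Since $\sigma/\eta=s/\varepsilon\le1/4$, we have
$$|z|\big(\mathrm e^{2|z|/\eta}-1\big)\le\frac{2z^2}\eta\mathrm e^{|z|/(2\sigma)}\le\frac{C\sigma^2}\eta\mathrm e^{|z|/\sigma}.$$
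By (1) and $\sum_eP_e=M$, we obtain $EJ\le CMs^2/\varepsilon^2$ and $E\rho^2\le CM\sigma s/\varepsilon^2\le CM\sigma/\varepsilon^2$.

Finally, $(p'-p)\ln(p'/p)\ge2(p'-p)^2/(p+p')$. Cauchy–Schwarz therefore gives $\|P-P'\|_1^2\le MJ$. ∎

The matrix $B-B'$ has at most $2M/\theta$ nonzero entries, and $|B_e-B'_e|\le|P_e-P'_e|$. Consequently,
$$\|B-B'\|_1\le\varepsilon^{-39}\sqrt{2M}\,\rho.\tag{4}$$

Until the end of Lemma 6, both $W$ and $W'$ are fixed, and expectations are over the seed.

### B. Accuracy of the Auction Phase

**Lemma 2.** The auction with quitting has the following properties.

(i) In a market with $n$ edges, its expected weight is within $5\alpha n$ of the optimum.

(ii) Fix the lists and priorities of two markets. Suppose that, apart from at most $r$ bidders, the markets have the same bidders with the same lists, priorities and coins. Then the symmetric difference $\Delta$ of the outcomes satisfies $(E|\Delta|^2)^{1/2}\le6r/\kappa$.

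*Proof.* (i) Let $p_o$ be the final price of object $o$. Let $u_b$ be the weight of the final edge of bidder $b$ minus its price. Both are zero for unmatched nodes, and their total is the weight of the outcome.

If $b$ does not quit, then $w_{bo}\le u_b+p_o+\alpha$ for every adjacent $o$. Otherwise $b$ would have placed the bid $(o,p_o+\alpha)$, contradicting the final price of $o$.

The lists have total length at most $2n/\alpha$, so the expected number of quitters is at most $2\kappa n/\alpha=2\alpha n$. Summing over an optimal matching, and charging $2$ for each quitter, bounds the expected deficit by $\alpha n+4\alpha n$.

(ii) We first recall why the outcome does not depend on the order of moves. A bidder proceeds to its next bid only after its previous bid has been beaten. By induction along one execution, every bid placed in it is also placed in any other complete execution. The set of placed bids determines the outcome.

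To add one bidder, we may therefore finish the auction without it and then insert it. From then on, at most one bidder can move at any time, and each further bid requires a previously unread coin not to show "quit". The probability of at least $j$ further bids is thus at most $(1-\kappa)^j$. Each bid changes at most two edges, so the $L^2$ norm of the change is at most $3/\kappa$.

One market is turned into the other by at most $r$ deletions and $r$ insertions. The triangle inequality completes the proof. ∎

Let $F_v(t)$ indicate that $v$ is free at time $t$. The next lemma shows that the auction leaves each vertex free with nearly the prescribed probability.

**Lemma 3.** We have
$$E\langle W,A_1\rangle\ge\langle W,B\rangle-C\varepsilon M,\qquad\sum_v|EF_v(0)-f_v(0)|\le C\varepsilon^4M.$$

*Proof.* Let $O=\sum_v(k(v)-N)_+$. The variable $k(v)$ has mean $NB(v)\le(1-\varepsilon)N$ and variance at most $NB(v)$. The inequality $(z-a)_+\le z^2/(4a)$, with $a=\varepsilon N$, gives $EO\le M/(2\varepsilon)$.

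The market has at most $3N^2\sum_ek_e$ edges, and $E\sum_ek_e\le NM$. Let $\Xi$ be the deficit of the auction relative to the optimum of the market. By Lemma 2(i), $E\Xi\le15\alpha N^3M$. Thus
$$E(O+\Xi)/N\le C\varepsilon^4M.\tag{5}$$

Consider the multigraph with multiplicities $k_e$. Deleting at most $O$ edges makes its maximum degree at most $N$. By König's edge-coloring theorem, the rest splits into $N$ matchings. Place the $i$-th matching on the $i$-th copies. Enough copies remain to cover every dummy. Hence the largest real weight $R^*$ of a matching that covers all dummies satisfies $R^*\ge\sum_ek_ew_e-O$.

Suppose the auction has real weight $R$ and leaves $j_v$ dummies of $v$ uncovered. Put $j=\sum_vj_v$. Comparing total weights gives $R-2j\ge R^*-\Xi$. Each uncovered dummy can be covered by removing at most one real edge, so $R^*\ge R-j$. Together these give $j\le\Xi$ and $R\ge R^*-\Xi$.

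The market and the law of the seeds are invariant under permutations of the copy index. Therefore $E\langle w,A_1\rangle=ER/N$, and
$$EF_v(0)=\frac{E[(N-k(v))_+-j_v]}N=1-B(v)+\frac{E[(k(v)-N)_+-j_v]}N.$$
Both claims follow from (5), using $E[k_ew_e]=NB_eW_e$ and $|w_e-W_e|\le\varepsilon$. ∎

### C. Error Propagation in the Greedy Phase

We use the following observation twice.

**Fact 1.** In two executions of the greedy phase, a common ring never increases the number of vertices that are free in exactly one execution. A ring present in only one execution increases this number by at most two, and only if it is accepted.

Indeed, if a common ring is accepted in just one execution, at least one endpoint passes from disagreement to agreement, and at most one passes the other way.

Call a family $(G_v)$ *local at time $t$* if each $G_v$ is a fixed $[0,1]$-valued function of $(F_v(t),F'_v(t))$.

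**Lemma 4.** Any two families that are local at time $t$ satisfy
$$\sum_{u,v}|\mathrm{Cov}(G_u,H_v)|\le C\varepsilon^{-71}M.$$

*Proof.* Divide the seed into independent blocks: $(\xi_e,\zeta_e)$ for each pair, the bidder seeds of each vertex, and the Poisson process of each pair. Let $\Gamma_i$ be the number of vertices at which $(F_v(t),F'_v(t))$ changes when block $i$ is resampled.

Let $d_i$ denote the Doob martingale difference for block $i$. Then $\mathrm{Cov}(G_u,H_v)=\sum_iE[d_iG_u\,d_iH_v]$. Both $\sum_u|d_iG_u|$ and $\sum_v|d_iH_v|$ are at most the conditional expectation of $\Gamma_i$ given the first $i$ blocks. The sum in the lemma is therefore at most $\sum_iE\Gamma_i^2$. We bound this sum for each type of block.

- Resampling $(\xi_e,\zeta_e)$ has no effect unless $k_e$ or $k'_e$ is positive before or after resampling. This has probability at most $2N(B_e+B'_e)$. It affects at most $2N$ bidders in each market, and the condition $k(v)=0$ at two vertices. Lemma 2(ii) and Fact 1 bound the conditional second moment by $C(N/\kappa)^2$.
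- Resampling the bidder seeds of $v$ has no effect unless $k(v)+k'(v)>0$. This has probability at most $N(B(v)+B'(v))$, and the same conditional bound applies.
- Resampling the Poisson process of $e$ changes at most four vertices for each old or new point that rings in either run. The number of these points is Poisson with mean at most $2(Q_e+Q'_e)/\varepsilon^2\le4$. Hence $E\Gamma_i^2\le C(Q_e+Q'_e)/\varepsilon^2$.

The total is at most $CM(N^3/\kappa^2+\varepsilon^{-2})\le C\varepsilon^{-71}M$. ∎

Below, sums over $(u,v)$ include both orientations of every pair.

**Lemma 5.** At every time $t$, and for every family $(G_u)$ local at that time,
$$\sum_{(u,v)}\lambda_{uv}\big|E[G_uF_v]-f_vEG_u\big|\le C\varepsilon^2M,\qquad\sum_{(u,v)}\lambda_{uv}\big|E[F_uF_v]-f_uf_v\big|\le C\varepsilon^2M.$$
The same bounds hold for the second run.

*Proof.* Put $r_v=EF_v/f_v$ and $c_v=\sum_u\lambda_{uv}\mathrm{Cov}(F_u,F_v)$. Since $\frac d{dt}EF_v=-\sum_u\lambda_{uv}E[F_uF_v]$,
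$$\frac d{dt}(EF_v-f_v)=-\sum_uQ_{uv}(r_ur_v-1)-c_v.$$
Let $Y=\sum_v|EF_v-f_v|$. For almost every $t$,
$$\frac{dY}{dt}\le-\sum_{\{u,v\}}Q_{uv}\big[\mathrm{sgn}(r_u-1)+\mathrm{sgn}(r_v-1)\big](r_ur_v-1)+\sum_v|c_v|.$$
Whenever the bracket is nonzero, $r_ur_v-1$ has the same sign as the bracket. The first term is therefore nonpositive. By (3) and Lemma 4, the second term is at most $C\varepsilon^5M$. Lemma 3 now gives $Y(t)\le C\varepsilon^4M$ throughout.

We have $|E[G_uF_v]-f_vEG_u|\le|\mathrm{Cov}(G_u,F_v)|+|EF_v-f_v|$. By (3) and Lemma 4, the first sum in the statement is at most $C\varepsilon^5M+\varepsilon^{-2}Y\le C\varepsilon^2M$. For the second sum, take $G_u=F_u$ and replace $EF_u$ by $f_u$, at a further cost of $\varepsilon^{-2}Y$. ∎

**Lemma 6.** We have $E\langle W,A(W)\rangle\ge V^*(W)-C\varepsilon M$. Moreover,
$$E|A(W)\triangle A(W')|\le C\ln\frac1\varepsilon\,\Big(\|P-P'\|_1+\varepsilon^2M+\varepsilon^{-77}\sqrt M\rho+\varepsilon^{-39}\sum_eP_e|Z_e|\Big).$$

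*Proof.* The expected weight accepted in the greedy phase is $\int_0^1\sum_{\{u,v\}}W_{uv}\lambda_{uv}E[F_uF_v]\,dt$. By Lemma 5, this is at least $\langle W,Q\rangle-C\varepsilon^2M$. Lemmas 1 and 3 give the first claim.

For the second claim, let $X_v=|F_v-F'_v|$ and $D(t)=\sum_vEX_v(t)$. Every pair in $A(W)\triangle A(W')$ arises in one of three ways.

*1) The auctions differ.* We have $\Pr(k_e\ne k'_e)\le N|B_e-B'_e|$ and $\Pr(k_e>0,\,w_e\ne w'_e)\le NB_e|Z_e|/\varepsilon$. Each such pair affects at most $2N$ bidders, and the condition $k(v)=0$ at two vertices. By Lemma 2(ii), (4) and $N^2/\kappa=\varepsilon^{-38}$, both $E|A_1\triangle A'_1|$ and $D(0)$ are at most
$$D_0=C\Big(\varepsilon^{-77}\sqrt M\rho+\varepsilon^{-39}\sum_eP_e|Z_e|\Big).$$

*2) A ring occurs in only one run and is accepted.* Let $\Pi$ be the expected number of these rings. Since $(1-ab)_+\le(1-a)_++(1-b)_+$ for $a,b\ge0$, and $f'\ge\varepsilon$,
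$$(\lambda_{uv}-\lambda'_{uv})_+f_uf_v\le(Q_{uv}-Q'_{uv})_++\frac{Q'_{uv}}\varepsilon\big(|f_u-f'_u|+|f_v-f'_v|\big).$$
Now $f_v=1-(1-t)B(v)-t(1-\varepsilon)P(v)$, and $P(v)=P'(v)$ when $v$ is a link. Using $Q'(v)\le1$ and $\sum_lQ'(l)^2\le M$, we get
$$\sum_vQ'(v)|f_v-f'_v|\le2\|B-B'\|_1+\sqrt M\rho.$$
The same estimates hold with the runs exchanged. Lemma 5 and (4) give
$$\Pi\le\|P-P'\|_1+C\varepsilon^{-40}\sqrt M\rho+C\varepsilon^2M.$$
By Fact 1, $D(t)\le D_0+2\Pi$ for all $t$.

*3) A common ring is accepted in only one run.* If it is accepted in the first run only, both endpoints are free there and at least one of them has $X=1$. By Lemma 5 and (3), such rings occur at expected rate at most
$$\sum_{(u,v)}\lambda_{uv}E[X_uF_v]\le\sum_uEX_u\sum_v\lambda_{uv}f_v+C\varepsilon^2M\le\frac{D(t)}{1-t+\varepsilon}+C\varepsilon^2M.$$
The other run is symmetric. Integration bounds the expected total by $2(D_0+2\Pi)\ln(1+1/\varepsilon)+C\varepsilon^2M$.

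Adding the three contributions proves the claim. ∎

### D. Loss Bound of Algorithm 1

*Proof of Theorem 1(a).* If $\Psi>1/8$, the bound is trivial. Otherwise choose $\varepsilon\in[\Psi,2\Psi]$ with $1/\varepsilon$ an integer. Then $s\le\Psi^2/\ln2\le\varepsilon/4$.

Fix $x$, and let $W=\mu(x)$ and $W'=g(y)$ for a generic reading $y$. Call link $m$ *deviant* if its action differs from its assignment in $A(W)$. A deviant link destroys at most its own reward and that of one other link. All readings have the same law, so the expected number of deviant links is at most $E|A(W)\triangle A(W')|$.

Condition (1) gives $E|Z_e|\le C\sigma$. By Lemmas 1 and 6, and $\ln(1/\varepsilon)\le1/\varepsilon$, the loss per link is at most
$$C\Big(\varepsilon+\frac s\varepsilon\ln\frac1\varepsilon+\varepsilon^{-79}\sqrt\sigma\Big).$$
Our choice of $\varepsilon$ gives $\sqrt\sigma\le\varepsilon^{80}$ and $s\ln(1/\varepsilon)\le Cs\ln(2+1/s)\le C\varepsilon^2$. The loss is therefore at most $C\Psi$. ∎

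**Remark 1 (Complexity).** Apart from solving the strictly concave program (2), Algorithm 1 takes expected time polynomial in $L$ and $1/\varepsilon$. The powers of $\varepsilon$ are chosen to shorten the proofs and are not meant for implementation.

**Remark 2 (Networks of Fixed Size).** The links can instead draw a whole assignment from the Gibbs distribution at a temperature $\tau$. With correlated sampling [19], two draws differ with probability at most twice the total variation distance between their laws.

Smoothing then costs $\tau\ln L$ per link. The error in the weight of an assignment satisfies (1) with $M\sigma$ in place of $\sigma$. For $\tau\ge4M\sigma$, the calculation in Lemma 1 bounds the expected total variation distance by $CM\sigma/\tau$. Optimizing $\tau$ gives $\Phi\le C\sqrt{M\sigma\ln L}$. With Theorem 1(b), this shows that $\Phi=\Theta(\sqrt\sigma)$ as $\sigma\to0$ for fixed $M$ and $L$.

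## VI. Limits of Decentralized Allocation

### A. A Family of Hard Instances

Fix $\beta\in(0,1]$. In this section, put $s_0=\sigma\ln M$ and $\tau=\beta/\ln M$. The context has $M$ independent coordinates $x_j$, each with density $\varphi(t)\propto\mathrm e^{-t/\tau}$ on $[0,\beta]$. Set
$$\mu_{m,l}(x)=1-\beta+x_{(l-m)\bmod M}\qquad(l\le M).$$
Any further channel has reward zero, and we treat its use as idling. The optimum is $V^*=M(1-\beta+\max_jx_j)$.

Each link observes $x$ with independent noise in every coordinate. The noise is either $\mathcal N(0,\sigma^2)$ or uniform on $[-\sigma,\sigma]$. Substituting the reading into $\mu$ and clipping to $[0,1]$ shows that the instance is $\sigma$-accurate.

Fix any policy and condition on its seed. Given $x$, the links act independently. Let $q_{mj}(x)$ be the probability that link $m$ selects channel $m+j$, modulo $M$. Shifting either noise law by $h$ moves it by at most $|h|/(2\sigma)$ in total variation. Therefore
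$$q_{mj}\text{ is }\tfrac1{2\sigma}\text{-Lipschitz in }x_j.\tag{6}$$

### B. The Square-Root Lower Bound

*Proof of Theorem 1(b).* Since $\Phi$ is nondecreasing in $\sigma$, we may assume $s_0\le1$. Take $\beta=\sqrt{s_0}/2$.

Given $x$, let $R$ be the expected total loss, and let $U$ be the expected number of links that idle or collide. Then $U$ is also the expected number of the first $M$ channels that do not have exactly one user. Define
$$\mathcal E_j=\Big\{\max_{i\ne j}x_i\ge\beta/2\Big\},\qquad\Lambda=\sum_{m,j}q_{mj}\mathbf 1\{\mathcal E_j,\ x_j\le\beta/4\}.$$
No link has mean reward above $V^*/M$, and $V^*/M\ge1/2$. Hence
$$R\ge U/2,\qquad R\ge\beta\Lambda/4.\tag{7}$$

Call $(m,j)$ *firm* if $q_{mj}>1/2$ and *hesitant* if $q_{mj}\in[1/4,1/2]$. Let $S$ and $H$ be their numbers. We claim that
$$M\le S+2U,\qquad H\le20U.\tag{8}$$
On a channel with no firm pair, the number of users is odd with probability $\frac12(1-\prod(1-2q))\le\frac12$. This proves the first inequality.

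A channel with exactly one hesitant pair lacks a unique user with probability at least $1/4$, as one sees by conditioning on the other links. There are thus at most $4U$ such pairs. On a channel with several hesitant pairs, each of their links collides there with probability at least $1/16$. There are at most $16U$ of these pairs, which proves (8).

Next fix $m$, $j$ and all coordinates other than $x_j$, and write $q=q_{mj}$. Over the draw of $x_j$, we claim that
$$\Pr(q>\tfrac12)\le16\,E\big[q\mathbf 1\{x_j\le\beta/4\}\big]+\frac{2\tau}\sigma\Pr(\tfrac14\le q\le\tfrac12).\tag{9}$$
If $q>1/4$ throughout $[0,\beta/4]$, the first term on the right is at least $1$, because $\varphi$ is decreasing.

Otherwise choose $t_0\le\beta/4$ with $q(t_0)\le1/4$. The first term bounds $\Pr(q>1/2,\,x_j\le t_0)$. If $q$ never reaches $1/2$ after $t_0$, we are done. If it does, let $t_1$ be the first such point. By (6), the interval $[t_1-\sigma/2,t_1]$ lies in $[t_0,\beta]$, and $q\in[1/4,1/2]$ on it. Its probability is at least
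$$\frac\sigma2\varphi(t_1)\ge\frac\sigma{2\tau}\Pr(x_j\ge t_1).$$
This proves (9).

Let $\mathcal E$ be the event that at least two coordinates reach $\beta/2$, so that $\mathcal E\subseteq\mathcal E_j$ for all $j$. Each coordinate reaches $\beta/2$ with probability $1/(\sqrt M+1)$, and $\lfloor M/2\rfloor/(\sqrt M+1)\ge0.36$. Splitting the coordinates into two groups gives $\Pr(\mathcal E)\ge(1-\mathrm e^{-0.36})^2\ge1/12$.

Multiply (9) by the indicator of $\mathcal E_j$, which does not depend on $x_j$. Then take expectations and sum over $m$ and $j$. With (7) and (8), this gives
$$\frac M{12}\le2EU+16E\Lambda+\frac{40\tau}\sigma EU\le\Big(4+\frac{64}\beta+\frac{80\beta}{s_0}\Big)ER\le\frac{172}{\sqrt{s_0}}\,ER.$$
Thus $ER/M\ge\sqrt{s_0}/2064$ for every value of the seed. ∎

### C. Collapse to the Efficiency of Slotted ALOHA

*Proof of Theorem 1(c), lower bound.* Take $\beta=1$. For $t\in[0,1]$,
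$$\Pr(x_j>1-t)=\frac{\mathrm e^{t/\tau}-1}{M-1}\ge\frac t{\tau M}.$$
Hence $\Pr(\max_jx_j\le1-t)\le\mathrm e^{-t/\tau}$, and $EV^*\ge M(1-1/\ln M)$.

For $s_0>1$, let $\gamma=(\ln s_0)/s_0$ and $h=\gamma\sigma\le\sigma$. We divide the pairs $(m,j)$ into three groups.

*1) Pairs with $x_j<h$.* These earn at most $hM$ in total.

*2) Pairs with $x_j\ge h$ and $q_{mj}>\gamma$.* By (6), decreasing $x_j$ by $h$ leaves at least half of $q_{mj}$. It also multiplies the density by $\mathrm e^{h/\tau}=s_0$. Thus
$$E\big[q_{mj}\mathbf 1\{x_j\ge h,\ q_{mj}>\gamma\}\big]\le\frac2{s_0}Eq_{mj}.$$
Since $\sum_{m,j}q_{mj}\le M$, these pairs earn at most $2M/s_0$ in expectation.

*3) The remaining pairs.* Consider a channel with selection probabilities $q_1,\dots,q_M$, whose sum is $\ell$. The remaining pairs on it earn at most
$$\sum_{m:\,q_m\le\gamma}q_m\prod_{m'\ne m}(1-q_{m'})\le\mathrm e^\gamma\ell\,\mathrm e^{-\ell}\le\mathrm e^{\gamma-1}.$$

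Altogether,
$$\Phi\ge1-\mathrm e^{\gamma-1}-\frac1{\ln M}-\sigma-\frac2{s_0}.\tag{10}$$
Under the hypotheses of (c), the right-hand side tends to $1-1/\mathrm e$.

*Upper bound.* Consider any $\sigma$-accurate instance. Let each link compute an optimal assignment of all links for $g(y_m)$, using a common tie-breaking rule, and play its own part. Given $x$, the matrix $q$ of selection probabilities is the expectation of an assignment. Hence $q\in\mathcal P$, and
$$\langle\mu(x),q\rangle\ge V^*(\mu(x))-2M\,E\max_e|Z_e|.$$
By (1) and Jensen's inequality, $E\max_e|Z_e|\le\sigma\sqrt{2\ln(2ML)}$.

Consider a channel with load $0<\ell\le1$. The weighted arithmetic–geometric mean inequality bounds its success probability:
$$\sum_mq_m\prod_{m'\ne m}(1-q_{m'})\ge\ell\prod_m(1-q_m)^{1-q_m/\ell}\ge\ell\prod_m(1-q_m)^{1-q_m}\ge\ell\,\mathrm e^{-\ell}\ge\ell/\mathrm e.$$
So at most $(1-1/\mathrm e)M$ links collide in expectation, and each loses at most $1$. Therefore
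$$\Phi\le1-1/\mathrm e+2\sigma\sqrt{2\ln(2ML)}.$$
This completes the proof of Theorem 1. ∎

## VII. Adaptation to Unknown Rewards

We now return to the bandit problem, in which the context distribution, the sensor law, $\mu$ and $g$ are all unknown. We measure regret against a central controller that knows $\mu$ and sees the true context:
$$\Delta R_T=E\sum_{t=1}^T\Big(V^*(\mu(x^t))-\sum_mv_m^t\Big).$$

The links never see $x$, but link $m$ can estimate the function $\nu_m(y,l)=E[\mu_{m,l}(x)\mid y]$. We make three assumptions.

1. Some map $g$ satisfies $\|g(y)-\mu(x)\|_\infty\le\sigma$ almost surely, and $\sigma$ is known.
2. Every $\nu_m$ belongs to a known finite class $\mathcal F$ of $[0,1]$-valued functions.
3. A transmitting link learns whether it collided.

We use the standard bound for realizable regression (see, e.g., [20]).

**Fact 2 (Least Squares).** Given $n$ independent, identically distributed samples with labels in $[0,1]$ and regression function in $\mathcal F$, least squares over $\mathcal F$ has expected squared $L^2$ error at most $C\ln(2|\mathcal F|)/n$.

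Put $d=\ln(2|\mathcal F|)$.

**Algorithm 2: epoch $k=1,2,\dots$**

- *Exploration.* For $n_k=\lceil\sigma^{-1}\sqrt{MLd\,2^k}\rceil$ slots, link $m$ plays channel $m+i$ modulo $L$. Here $i$ is a shared uniform shift, drawn afresh in each slot. The link then fits $\hat\nu_m\in\mathcal F$ by least squares.
- *Signaling.* Each link sends the index of $\hat\nu_m$ to every other link through collisions, as in [3]. In a reserved slot, the receiver transmits on channel 1, and the sender joins it exactly when the bit is 1.
- *Exploitation.* For $2^k$ slots, the links use the policy of Theorem 1(a), with accuracy $3\sigma$, estimator $\hat\nu=(\hat\nu_m)_m$ and a fresh part of the seed.

**Theorem 2 (Regret).** Under assumptions 1–3, Algorithm 2 satisfies
$$\Delta R_T\le C\Big(MT\,\Psi(\sigma,L)+M^{3/2}\sigma^{-1}\sqrt{LdT}+M^3d\ln(2T)\Big).$$
Conversely, the lower bounds in Theorem 1(b) and (10) hold for $\Delta R_T/(MT)$ on instances that satisfy these assumptions. They apply to every algorithm, even if the links pool all their observations between slots.

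*Proof.* Let $\nu(y)$ be the matrix with rows $\nu_m(y,\cdot)$. Conditioning assumption 1 on $y$ gives $\|\nu(y)-g(y)\|_\infty\le\sigma$. Hence $\|\nu(y)-\mu(x)\|_\infty\le2\sigma$ almost surely.

Exploration is collision-free, and each link samples channels uniformly. By Fact 2 and Markov's inequality, a fresh reading satisfies
$$\Pr\big(\|\hat\nu(y)-\nu(y)\|_\infty>\sigma\big)\le p_k:=\frac{CMLd}{n_k\sigma^2}.$$
For the analysis, define $\hat g(y)=\nu(y)$ on this event and $\hat g(y)=\hat\nu(y)$ otherwise. Given the exploration data, $\hat g$ has error at most $3\sigma$ almost surely. By Theorem 1(a), using $\hat g$ would lose at most $CM\Psi(3\sigma,L)\le CM\Psi(\sigma,L)$ per slot. Using $\hat\nu$ instead changes at most $Mp_k$ actions in expectation, and each change costs at most $2$.

Apart from the term $CM\Psi$ per slot, epoch $k$ therefore contributes at most $Mn_k+CM^3d+2^{k+1}Mp_k$. Only epochs with $2^k\le2T$ begin within the horizon. Summing over them gives the upper bound.

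For the converse, take the instances of Section VI with uniform noise, and let $\mathcal F=\{\nu_1,\dots,\nu_M\}$. Condition on the entire past and on all of the algorithm's randomness. The next action of each link is then a function of its new reading alone, so the bounds of Section VI apply in every slot. ∎

## VIII. Conclusion

We have determined the sensing accuracy that decentralized contextual channel allocation requires in the worst case. With polynomially many channels, an error of $o(1/\ln M)$ is necessary and sufficient for a vanishing loss per link. At the threshold scale the loss follows a square-root law, up to a logarithmic factor. Above it, the guaranteed efficiency falls to that of slotted ALOHA, and learning does not restore it.

Three questions remain open. The first is whether the factor $\sqrt{\ln(1/s)}$ is needed. The second is whether the term $\sigma^{1/160}$ can be removed, which would extend the square-root law to all network sizes. The third is whether the threshold is unchanged when every link has a different, unknown sensor law.
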